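\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{A note on uniform divergence of the Wald statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For polynomial restrictions, the Wald statistic is shown to have the order of one eigenvalue built from moments of the estimated restrictions. The bound is two-sided. For Gaussian estimators it holds in finite samples, with constants that do not depend on the true value, the covariance matrix or the number of parameters. The critical value that controls size on a compact semialgebraic set grows like $CT^{\beta}$ with $\beta$ rational, and every positive rational occurs for a test that is valid at each fixed null point. The divergence bound of Dufour et al. (2019) can fail at a given point, but it is the exact rate for confidence regions at almost every local perturbation of that point.
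\end{abstract}

\section{The set-up and an example of hidden divergence}

Let $g:\R^p\to\R^q$, $q\le p$, have Jacobian $G$. The Wald statistic for $H_0:g(\theta)=0$, based on an estimator $\hat\theta_T$ and a positive definite matrix $\hat V_T$, is
\[
W_T=T\,g(\hat\theta_T)'\big[G(\hat\theta_T)\hat V_TG(\hat\theta_T)'\big]^{-1}g(\hat\theta_T).
\]
We set $W_T=0$ if the inverse does not exist. The true value $\theta_T$ may move with $T$. For non-random positive definite matrices $V_T$ put
\[
Z_T=\sqrt T\,V_T^{-1/2}(\hat\theta_T-\theta_T),\qquad U_T=V_T^{-1/2}\hat V_TV_T^{-1/2}.
\]

\hd{Assumption 1.} \textit{One of the following holds.}

\textit{(A) The dimension $p$ is fixed, $Z_T\to_dN(0,I_p)$ and $U_T\to_pI_p$.}

\textit{(B) The dimension $p$ may vary with $T$ in any way, $Z_T\sim N(0,I_p)$, and the largest eigenvalues of $U_T$ and $U_T^{-1}$ are $O_p(1)$.}

\hd{Assumption 2.} \textit{The components of $g$ are polynomials of degree at most $m$, and $G$ has rank $q$ almost everywhere. The integers $q$ and $m$ are fixed.}

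\medskip
The matrices $V_T$ need not converge, so the components of $\hat\theta_T$ may have different rates. In Theorem 1 and its corollary $g$ may also depend on $T$.

Limits of $W_T$ at a fixed singular point were obtained by Drton and Xiao (2016) for one restriction, and by Dufour et al. (2013; journal version 2025) for systems. The latter authors show that a limit exists under a rank condition, now called FRALD-T and recalled in Section 2. The main theorem of Dufour et al. (2019) states that otherwise $W_T$ grows at least like $T^{\bar\beta}$, for an integer $\bar\beta\ge1$. Non-uniformity of the delta method is studied by Kasy (2019) and, within $T^{-1/2}$ of a critical point of a scalar function, by Bei and Navjeevan (2026). The next two examples show that FRALD-T does not decide whether the test breaks down.

\hd{Example 1. Divergence that no fixed null point reveals.}

\textit{Let $g=(x,\;x^2z+yz^3)'$ and $\hat V_T=V_T=I_3$. At $\hat\theta_T=(x,y,z)'$,}
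\[
W_T=Tx^2+T\,\frac{(yz^3-x^2z)^2}{z^6+(x^2+3yz^2)^2}.
\]
\textit{At null points with $\bar z\ne0$ the Jacobian has full rank. At the other null points, $(0,\bar y,0)$, the leading terms $x$ and $x^2z+\bar yz^3$ have a Jacobian of rank two. So FRALD-T holds, and $W_T$ has a finite limit, at every null point. But along the null sequence $\theta_T=(0,0,T^{-1/3})'$,}
\[
T^{-1/3}W_T\to_d\frac{Z_1^4}{1+Z_1^4},\qquad Z_1\sim N(0,1).
\]
\textit{Whatever fixed critical value is used, the size of the test tends to one.}

\hd{Example 2. FRALD-T fails without divergence.}

\textit{Let $g=(x^2,\;xy,\;y^2+z^3)'$, $\theta_T=0$ and $V_T=V$. No leading term of a linear combination of these restrictions involves $z$, so FRALD-T fails. However, $g=Gv$ with $v=(x/2,y/2,z/3)'$, and so $W_T=Tv'\hat V_T^{-1}v=O_p(1)$.}

\medskip
Thus the 2019 theorem and Theorem 4.1(b) of Dufour et al. (2013) need to be amended. The 2019 proof treats the eigenvalues of a rescaled matrix as if they were the rescaled eigenvalues of the original one.

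Theorem 1 below gives the exact order of $W_T$ along arbitrary sequences of true values, covariances, restrictions and dimensions. Theorem 2 gives the growth of the critical values needed for uniform size control. Theorem 3 shows that FRALD-T and $\bar\beta$ are the right condition and the right rate for confidence regions.

\section{The dilation index and uniform FRALD-T}

From now on $Z\sim N(0,I_p)$, and polynomials under an expectation sign are evaluated at $Z$. Call a polynomial map $f:\R^p\to\R^q$ \emph{admissible} if its degree is at most $m$ and its Jacobian $F$ has rank $q$ almost everywhere. For a polynomial $P$ on $\R^q$ write
\[
\dot P(u)=u'\nabla P(u)=\frac{d}{ds}P(su)\Big|_{s=1}.
\]
Fix an integer $D\ge2qm^{q-1}$.

\hd{Definition (dilation index).} \textit{For admissible $f$,}
\[
\kappa(f)=\max_{P\ne0,\ \deg P\le D}\ \frac{E\,\dot P(f)^2}{E\,P(f)^2}.
\]

The denominator is positive because the range of $f$ has interior points. Let $\Xi$ be the second moment matrix of the monomials of degree at most $D$ in $f(Z)$, and $J$ the diagonal matrix of their degrees. Then $\kappa(f)$ is the largest eigenvalue of $\Xi^{-1}J\Xi J$. It depends only on the law of $f(Z)$ and is unchanged by nonsingular linear transformations of $f$. Linear $P$ show that $\kappa(f)\ge1$. The index is large when the components of $f(Z)$ nearly satisfy a polynomial relation that a common rescaling would destroy.

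For the testing problem put
\[
f_T(z)=g\big(\theta_T+T^{-1/2}V_T^{1/2}z\big),\qquad\kappa_T=\kappa(f_T).
\]
Then $W_T=f_T'(F_TU_TF_T')^{-1}f_T$, evaluated at $Z_T$.

Next we recall the condition of Dufour et al. (2019). Given $\bar\theta$, choose a nonsingular $S$ such that the lowest degree homogeneous parts of the components of $S[g(\bar\theta+y)-g(\bar\theta)]$ are linearly independent. This is their echelon form. Denote these parts by $\bar g_1,\dots,\bar g_q$ and their degrees by $s_l+1$. \emph{FRALD-T} holds at $\bar\theta$ if the Jacobian $\bar G$ of $\bar g$ has rank $q$ almost everywhere. The matrix whose eigenvalues they study is
\[
\bar\Sigma_T=\Delta_TSG(\hat\theta_T)\hat V_TG(\hat\theta_T)'S'\Delta_T,\qquad\Delta_T=\operatorname{diag}(T^{s_l/2}).
\]

For $0<\eps\le1$ let $f_{\theta,\eps}(y)=g(\theta+\eps y)-g(\theta)$. With $F$ its Jacobian, define
\[
\delta(\theta,\eps)=\frac{E\det(FF')}{\det E(FF')},\qquad
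\nu(\theta,\eps)=\frac{\tr\{E(FF')\,E\adj(FF')\}}{E\det(FF')}.
\]
Both ratios are unchanged by nonsingular linear transformations of $g$. Therefore $\delta(\bar\theta,\eps)\to E\det(\bar G\bar G')/\det E(\bar G\bar G')$ as $\eps\to0$, and FRALD-T says that this limit is positive.

\hd{Definition (uniform FRALD-T).} \textit{Uniform FRALD-T holds on a set $K$ if $\delta$ is bounded away from zero on $K\times(0,1]$.}

\section{The exact order of divergence}

We begin with three results on Gaussian polynomials. All proofs are in Section 4. For admissible $f$ put
\[
w_f=f'(FF')^{-1}f,\qquad\rho(f)=\frac{E[f'\adj(FF')f]}{E\det(FF')}.
\]
The possibility of writing the statistic as a ratio of polynomials is noted in Dufour et al. (2013). The first proposition replaces both polynomials by their means.

\hd{Proposition 1.} \textit{There is $C=C(q,m)$ such that, for every $p$, every admissible $f$ and every $t\ge1$,}
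\[
\Pr\{\rho(f)/t\le w_f(Z)\le t\rho(f)\}\ge1-Ct^{-1/(4qm)}.
\]

Write $e_q(\Phi)$ for the sum of the squared $q\times q$ minors of a matrix $\Phi$.

\hd{Proposition 2.} \textit{Let $\varphi:\R^p\to\R^N$ be a polynomial map of degree at most $M$, $M\ge1$, with Jacobian $\Phi$ and $E\varphi\varphi'=I_N$. If $N>2\binom{M+q-1}{q-1}$, then $Ee_q(\Phi)\ge c$, where $c>0$ depends only on $N$, $M$ and $q$.}

\medskip
This is a quantitative form of the Jacobian criterion for algebraic independence. For Gaussian polynomials the qualitative form goes back to Kusuoka; see Nourdin et al. (2013, Theorem 3.1). Kosov and Zhukova (2026) study closely related quantitative nondegeneracy conditions for polynomial maps, and we claim no priority for this kind of estimate. Our proof combines the classical dimension count with restriction to a random sphere, a device used for circles by Kane (2011).

\hd{Proposition 3.} \textit{There is $C=C(q,m,D)$ such that $C^{-1}\kappa(f)\le\rho(f)\le C\kappa(f)$ for every $p$ and every admissible $f$.}

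\medskip
These results determine the order of the statistic, whether or not $H_0$ holds.

\hd{Theorem 1.} \textit{Let Assumption 2 hold.}

\textit{(a) Suppose that $Z_T\sim N(0,I_p)$ and that the eigenvalues of $U_T$ lie in $[1/a,a]$. Then for all $T$ and all $t\ge1$,}
\[
\Pr\Big\{\frac{\kappa_T}{at}\le W_T\le at\,\kappa_T\Big\}\ge1-Ct^{-1/(4qm)},
\]
\textit{where $C$ depends only on $q$, $m$ and $D$.}

\textit{(b) Under Assumption 1, both $W_T/\kappa_T$ and $\kappa_T/W_T$ are $O_p(1)$. In particular, $W_T\to_p\infty$ if and only if $\kappa_T\to\infty$, and $W_T=O_p(1)$ if and only if $\kappa_T$ is bounded.}

\medskip
The constant $C$ comes from a compactness argument and is not explicit. The next corollary often decides the question without computation.

\hd{Corollary to Theorem 1.} \textit{Under Assumptions 1 and 2, suppose that $S_Tg(\hat\theta_T)\to_d\xi$ for some non-random nonsingular matrices $S_T$.}

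\textit{(i) If no non-zero polynomial vanishes at $\xi$ almost surely, for instance if $\xi$ has a density, then $W_T=O_p(1)$.}

\textit{(ii) If some polynomial vanishes at $\xi$ almost surely and one of its homogeneous parts does not, then $W_T\to_p\infty$.}

\medskip
In Example 1, $\xi=(Z_1,Z_1^2)$ satisfies the inhomogeneous relation $u_2=u_1^2$. For the restrictions $(xy,xw,yz)$ of Dufour et al. (2019) the relation is $u_1=u_2u_3$. In Example 2 it is $u_1u_3=u_2^2$, which is homogeneous.

\hd{Example 3. The degree $D$ is optimal up to the factor $2q$.}

\textit{Let $p=q\ge2$, $m\ge2$ and}
\[
f_T(z)=\big(z_1,\;z_2-z_1^m,\;\dots,\;z_{q-1}-z_{q-2}^m,\;T^{-1}z_q-z_{q-1}^m\big)'.
\]
\textit{Solving the first $q-1$ equations gives $z_{q-1}=r(u_1,\dots,u_{q-1})$, a polynomial of degree $m^{q-2}$ with $r(0)=0$. The polynomials vanishing on the support of the limit of $f_T(Z)$ are the multiples of $u_q+r^m$. By (ii), $W_T$ diverges. An index computed with $D<m^{q-1}$ would stay bounded, because its moment matrix has a nonsingular limit.}

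\medskip
We turn to size and coverage. From here on $g$ and $p$ are fixed, and $W_T(\theta)$ is the statistic for the restrictions $g(\cdot)-g(\theta)=0$.

\hd{Assumption 3.} \textit{The set $K\subset\R^p$ is non-empty, compact and semialgebraic, and $V(\theta)$ is continuous and positive definite on $K$. Each $\theta\in K$ determines a law $\Pr_\theta$ of $(\hat\theta_T,\hat V_T)$, and Assumption 1(A) holds with $V_T=V(\theta_T)$ along every sequence $\theta_T\in K$.}

\medskip
For $0<\alpha<1$ let
\[
c_T(\alpha)=\inf\Big\{c:\ \sup_{\theta\in K}\Pr\nolimits_\theta\{W_T(\theta)>c\}\le\alpha\Big\}.
\]
If $g=0$ on $K$, this is the smallest critical value that controls the size of the test over $K$. In general it is the smallest one that gives the Wald confidence region for $g(\theta)$ coverage $1-\alpha$ throughout $K$. We study it through drifting subsequences, as in Andrews et al. (2020).

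\hd{Theorem 2.} \textit{Let Assumptions 2 and 3 hold.}

\textit{(a) There is a rational $\beta\ge0$, depending only on $g$ and $K$, such that $\eps^{2\beta}\max_{\theta\in K}\rho(f_{\theta,\eps})$ has a positive finite limit as $\eps\to0$. For every $\alpha$,}
\[
T^{-\beta}c_T(\alpha)\to C(\alpha)\in(0,\infty).
\]

\textit{(b) Along some sequence $\theta_T\in K$, $T^{-\beta}W_T(\theta_T)$ converges in distribution to an almost surely positive and finite limit. Hence, with any critical values of order $o(T^\beta)$, the largest rejection probability over $K$ tends to one.}

\textit{(c) Let $d,k,l$ be positive even integers with $d<k$ and $2dk/l<d-1$, and let}
\[
g_1=x(x^d+z^k),\qquad g_2=y(y^d+z^l)+g_1^2,\qquad K=\{(0,0,\zeta):|\zeta|\le1\}.
\]
\textit{The null set is the $z$-axis, and FRALD-T holds at all of its points. At fixed $\theta\in K$ the limit of $W_T$ is $\chi^2_2$ if $\theta\ne0$, and $\chi_2^2/(d+1)^2$ if $\theta=0$. Nevertheless}
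\[
\beta=d-1-2dk/l,
\]
\textit{and every positive rational number is of this form.}

\medskip
In (c) the usual $\chi_2^2$ test is asymptotically valid at each null point, at every level and for every covariance matrix. Yet no power of $T$ bounds the required critical values across this family. When $\beta>1$, correcting the size also makes the test inconsistent, since $W_T=O_p(T)$ at any fixed alternative where $G$ has full rank.

The last theorem identifies what FRALD-T and the eigenvalues of $\bar\Sigma_T$ do control.

\hd{Theorem 3.} \textit{Let Assumption 2 hold.}

\textit{(a) Fix $\bar\theta$, and let Assumption 1(A) hold with $\theta_T=\bar\theta+h/\sqrt T$ and $V_T=V$. There is an integer $\bar\beta\ge0$, depending only on $g$ and $\bar\theta$, such that the smallest eigenvalue of $\bar\Sigma_T$ has exact order $T^{-\bar\beta}$ in probability. It is zero if and only if FRALD-T holds at $\bar\theta$. For every $h$, $T^{-\bar\beta}W_T(\theta_T)$ converges in distribution to a finite limit. This limit is almost surely positive for all $h$ outside a proper algebraic subset of $\R^p$.}

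\textit{(b) Under Assumption 3, uniform FRALD-T on $K$ implies $\beta=0$. If $K$ is convex with non-empty interior, then $c_T(\alpha)$ has the exact order of $\max_K\nu(\theta,T^{-1/2})$, and $\beta=0$ if and only if uniform FRALD-T holds on $K$.}

\medskip
So the rate $T^{\bar\beta}$, proposed in 2019 as a lower bound, is always an upper bound, and it is attained for almost every $h$. Example 2 has $h=0$ in the exceptional set. If FRALD-T fails anywhere, a Wald confidence region with a fixed critical value has minimal coverage tending to zero on every ball around that point.

Finally, the uniform condition can often be checked from second derivatives.

\hd{Proposition 4.} \textit{Let Assumption 2 hold and let $K$ be compact. Suppose that, for all $\theta\in K$ and all non-zero $\lambda\in\R^q$, $v\in\R^p$,}
\begin{equation}\label{second}
\lambda'G(\theta)=0\ \text{ and }\ G(\theta)v=0\quad\Longrightarrow\quad\nabla^2(\lambda'g)(\theta)\,v\ne0.
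\end{equation}
\textit{Then uniform FRALD-T holds on $K$. For almost every $q\times p$ matrix $L$, the map $g(\theta)+L\theta$ satisfies (\ref{second}) on all of $\R^p$.}

\section{Proofs}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\varphi\|^2=E|\varphi(Z)|^2$. A non-zero vector $\varphi$ of polynomials of degree at most $n$, $n\ge1$, satisfies
\begin{gather}
E|\varphi|^4\le9^n\|\varphi\|^4,\qquad\|\nabla\varphi\|^2\le n\|\varphi\|^2,\label{hyp}\\
\Pr\{|\varphi(Z)|\le s\|\varphi\|\}\le c_0\,n\,s^{1/n}\quad(s>0),\label{cw}
\end{gather}
with $c_0$ an absolute constant. In (\ref{hyp}) the first bound is hypercontractivity (Janson, 1997, Chapter 5), extended to vectors by Cauchy--Schwarz. The second follows from the Hermite expansion. Carbery and Wright (2001) prove that $\Pr\{|\psi(Z)|\le s\|\psi\|\}\le c\,n\,s^{1/n}$ for a non-zero scalar polynomial $\psi$ of degree at most $n$, with $c$ absolute. Taking $\psi=|\varphi|^2$ gives (\ref{cw}).

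For a $q\times p$ matrix $F$ let $\omega(F)$ be the vector of its $q\times q$ minors. Let $\Pi(F)$ be the matrix for which $\Pi(F)u$ lists the $q\times q$ minors of $[u,F]$ that use the first column. Its entries are signed minors of $F$ of order $q-1$, and $\Pi=1$ if $q=1$. Applying the Cauchy--Binet formula to $\det(FUF'+uu')$ gives
\begin{equation}\label{cb}
\det(FUF')=|\omega(F)|_U^2,\qquad u'\adj(FUF')u=|\Pi(F)u|_U^2,
\end{equation}
where $|\cdot|_U$ is the norm defined by the compound matrix of $U$ of the appropriate order. Summing over the columns of $\Pi$ gives $|\Pi(F)|_U^2=\tr\adj(FUF')$. For admissible $f$ put $\omega=\omega(F)$ and $\eta=\Pi(F)f$. These are non-zero polynomial vectors of degree at most $qm$, and
\[
w_f=|\eta|^2/|\omega|^2,\qquad\rho(f)=\|\eta\|^2/\|\omega\|^2.
\]

For fixed $p$ we also use the following case of the continuous mapping theorem. Suppose that polynomial vectors of bounded degree converge, $A_T\to A$ and $B_T\to B\ne0$. Suppose also that $X_T\to_dX$, a nondegenerate Gaussian vector, and that $\hat U_T\to_pU$, a positive definite matrix. Then
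\begin{equation}\label{cmt}
\frac{|A_T(X_T)|^2_{\hat U_T}}{|B_T(X_T)|^2_{\hat U_T}}\to_d\frac{|A(X)|_U^2}{|B(X)|_U^2}.
\end{equation}
The limit is almost surely finite, and it is almost surely positive if $A\ne0$.

\hd{Proof of Proposition 1.}

The event in question occurs if $|\eta|/\|\eta\|$ and $|\omega|/\|\omega\|$ both lie in $[t^{-1/4},t^{1/4}]$. By Markov's inequality and (\ref{cw}), this fails with probability at most $2t^{-1/2}+2c_0qm\,t^{-1/(4qm)}$. $\blacksquare$

\hd{Proof of Proposition 2.}

Note that $N>2q$. Let $\Sp$ be the unit sphere in $\R^N$, with uniform probability measure $\sigma$. Let $\mathcal H$ be the finite-dimensional space of maps $\Sp\to\R^N$ given by polynomials of degree at most $M$. For $\Psi\in\mathcal H$, with differential $d\Psi$ written in an orthonormal tangent basis, put
\[
I(\Psi)=\int e_q(d\Psi)\,d\sigma .
\]
This is a continuous function on $\mathcal H$.

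First we show that $I(\Psi)>0$ if the components of $\Psi$ are linearly independent. Otherwise the largest rank of $d\Psi$ is some $r\le q-1$, attained at a point $t_0$. Take a great $r$-sphere $\Sp_0$ through $t_0$ on whose tangent space $d\Psi(t_0)$ is injective. By the constant rank theorem, every point near $t_0$ has the same image as some point of $\Sp_0$. A linear combination of the components that vanishes on $\Sp_0$ therefore vanishes near $t_0$, and by analyticity on all of $\Sp$. So the $N$ components remain independent on $\Sp_0$. But on $\Sp_0$ the polynomials of degree at most $M$ are spanned by the monomials in $r+1$ coordinates whose last exponent is $0$ or $1$. There are at most $2\binom{M+r}{r}<N$ of these, a contradiction.

Now let $Z^1,\dots,Z^N$ be independent copies of $Z$, and define a random element of $\mathcal H$ by
\[
\Psi(t)=\varphi(t_1Z^1+\dots+t_NZ^N).
\]
The argument of $\varphi$ is standard normal for each $t\in\Sp$, so $E\int|\Psi|^2d\sigma=N$. Let $\Lambda(\Psi)$ be the determinant of the values of $\Psi$ at the $N$ coordinate vectors. These values are the independent vectors $\varphi(Z^i)$, so $E\Lambda^2=N!\det E\varphi\varphi'=N!$. Also $\Lambda$ is a polynomial of degree at most $NM$ in $(Z^1,\dots,Z^N)$. By Markov's inequality and (\ref{cw}) there is $s=s(N,M)>0$ such that, with probability at least $1/2$, $\Psi$ belongs to
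\[
\mathcal C=\Big\{\Psi\in\mathcal H:\ \int|\Psi|^2d\sigma\le4N,\ |\Lambda(\Psi)|\ge s\Big\}.
\]
This set is compact and does not depend on $p$ or $\varphi$. Its elements have independent components, so $c_1=\min_{\mathcal C}I>0$. Hence $EI(\Psi)\ge c_1/2$.

For fixed $t$, rotation invariance shows that $d\Psi(t)$ has the law of $\Phi(Z)X$, where $X$ is a $p\times(N-1)$ matrix of standard normals, independent of each other and of $Z$. If $\Phi_1$ consists of $q$ rows of $\Phi$ and $X_1$ of $q$ columns of $X$, then $E[\det(\Phi_1X_1)^2\mid Z]=q!\det(\Phi_1\Phi_1')$. Summing over rows and columns,
\[
EI(\Psi)=q!\binom{N-1}{q}Ee_q(\Phi),
\]
which gives the result. $\blacksquare$

\hd{Proof of Proposition 3.}

Here $c$ and $C$ denote positive constants depending only on $q$, $m$ and $D$. Where $F$ has rank $q$, put $v=F'(FF')^{-1}f$. Then $Fv=f$ and $|v|^2=w_f$. By the chain rule, for every polynomial $P$,
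\begin{equation}\label{chain}
\nabla(P\circ f)'\,v=\dot P(f).
\end{equation}

Let $P$ attain the maximum in $\kappa(f)$, with $\|P(f)\|=1$. By (\ref{chain}), $\dot P(f)^2\le w_f\,|\nabla(P\circ f)|^2$. By (\ref{cw}), Proposition 1 and (\ref{hyp}), the constants can be chosen so that each of the events
\[
\dot P(f)^2\ge c\kappa(f),\qquad w_f\le C\rho(f),\qquad|\nabla(P\circ f)|^2\le C
\]
has probability above $4/5$. They have a common point, so $\kappa(f)\le C\rho(f)$.

For the converse let $N=\binom{D+q}{q}$ and $M=mD$. Choose a basis $P_1,\dots,P_N$ of the polynomials of degree at most $D$ such that the $\varphi_i=P_i(f)$ are orthonormal. Proposition 2 applies to $\varphi$, because
\[
2\binom{mD+q-1}{q-1}\le2m^{q-1}\binom{D+q-1}{q-1}=\frac{2qm^{q-1}}{D+q}\,N<N.
\]
The $N\times q$ Jacobian of $(P_1,\dots,P_N)$ has rank $q$ everywhere, since the coordinate functions lie in the span of the $P_i$. So, where $F$ has rank $q$, the matrix $\Phi$ has the same row space as $F$, and this space contains $v$. Let $\sigma_1\ge\dots\ge\sigma_q$ be the non-zero singular values of $\Phi$, and let $\chi=(\dot P_i(f))_{i\le N}$. By (\ref{chain}), $\Phi v=\chi$, whence $\sigma_q^2w_f\le|\chi|^2$. Since $e_q(\Phi)=\sigma_1^2\cdots\sigma_q^2$, we obtain
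\[
w_f\,e_q(\Phi)\le|\chi|^2\,|\Phi|^{2q-2}.
\]
We have $E|\chi|^2\le N\kappa(f)$ and $E|\Phi|^2\le NM$. Apply (\ref{cw}) to the vector of $q\times q$ minors of $\Phi$, and use Propositions 1 and 2. For suitable constants each of the events
\[
w_f\ge c\rho(f),\qquad e_q(\Phi)\ge c,\qquad|\chi|^2\le C\kappa(f),\qquad|\Phi|^2\le C
\]
has probability above $4/5$. At a common point we get $\rho(f)\le C\kappa(f)$. $\blacksquare$

\hd{Proof of Theorem 1.}

The ratio $W_T/w_{f_T}(Z_T)$ lies between the extreme eigenvalues of $U_T^{-1}$. So Propositions 1 and 3 give (a), and also (b) in case (B).

In case (A) the vectors $\eta_T/\|\eta_T\|$ and $\omega_T/\|\omega_T\|$ associated with $f_T$ lie in the unit spheres of fixed finite-dimensional spaces. Every subsequence has a further subsequence along which both converge. Along it, by (\ref{cb}) and (\ref{cmt}), $W_T/\rho(f_T)$ has an almost surely positive and finite limit in distribution. Hence $W_T/\rho(f_T)$ and its reciprocal are $O_p(1)$, and Proposition 3 completes the proof. $\blacksquare$

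\hd{Proof of the Corollary.}

The norms $\|S_Tf_T\|$ are bounded. In case (B) this follows from (\ref{cw}) and tightness. In case (A), if they tended to infinity along a subsequence, then along a further one $S_Tf_T/\|S_Tf_T\|$ would converge to a non-zero polynomial, and $|S_Tg(\hat\theta_T)|$ would diverge. In case (A) every limit point $\bar f$ of $S_Tf_T$ has $\bar f(Z)\sim\xi$. So in both cases $S_Tf_T(Z)\to_d\xi$. Repeated use of (\ref{hyp}) bounds all moments, so they converge to those of $\xi$. Recall that $\kappa_T=\kappa(S_Tf_T)$.

In (i) the moment matrix $\Xi$ has a nonsingular limit, so $\kappa_T$ is bounded.

In (ii) let $P$ be the given polynomial. Its homogeneous parts are linear combinations of $P,\dot P,\ddot P,\dots$, by Vandermonde's formula. So some member $Q$ of this sequence has $EQ(\xi)^2=0<E\dot Q(\xi)^2$. Taking $D\ge\deg Q$, as we may, gives $\kappa_T\to\infty$. $\blacksquare$

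\hd{Proof of Theorem 2.}

(a), (b). We use two standard facts (Bochnak et al., 1998). The maximum of a continuous semialgebraic function over a compact semialgebraic set is semialgebraic in the remaining variable. A semialgebraic function of $\eps>0$ either vanishes for all small $\eps$ or is asymptotic to a non-zero multiple of a rational power of $\eps$.

The vectors $\eta$ and $\omega$ associated with $f_{\theta,\eps}$ have coefficients that are polynomials in $(\theta,\eps)$. So $\rho(f_{\theta,\eps})$ is a positive continuous rational function on $K\times(0,1]$, and $\max_K\rho(f_{\theta,\eps})\sim c\,\eps^{-2\beta}$ with $c>0$ and $\beta$ rational. Proposition 3 and $\kappa\ge1$ give $\beta\ge0$.

The map
\[
\tau(\theta,\eps)=\big(\theta,\ \eps^\beta\eta/\|\omega\|,\ \omega/\|\omega\|\big)
\]
is therefore bounded, continuous and semialgebraic. Let $\mathcal L$ be the set of its limit points as $\eps\to0$ with $\theta\in K$. For $\tau_0=(\bar\theta,A,B)\in\mathcal L$ put
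\[
r(y)=|A(y)|^2_{V(\bar\theta)}\big/|B(y)|^2_{V(\bar\theta)},\qquad L_{\tau_0}=r(Y),\quad Y\sim N(0,V(\bar\theta)).
\]
If $\tau(\theta_T,T^{-1/2})\to\tau_0$, possibly along a subsequence, then (\ref{cb}) and (\ref{cmt}) give
\begin{equation}\label{lim}
T^{-\beta}W_T(\theta_T)\to_dL_{\tau_0}.
\end{equation}
Every $\tau_0\in\mathcal L$ is reached along the full sequence. Indeed, $\min_{\theta\in K}|\tau(\theta,\eps)-\tau_0|$ is semialgebraic in $\eps$, so it has a limit at $0$, and that limit must be zero. Taking limits along maximizers of $\rho$ shows that some $\tau_0\in\mathcal L$ has $A\ne0$. This proves (b).

The support of $L_{\tau_0}$ is the closure of the set of values of $r$ on $\{B\ne0\}$. We claim that it is an interval. On the segment joining two points of $\{B\ne0\}$, $r$ is a non-negative rational function of one variable, so it extends continuously to a function with values in $[0,\infty]$. It takes every intermediate value, and $B$ vanishes at only finitely many points of the segment. The claim follows.

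Consequently the quantile function of $L_{\tau_0}$ is continuous on $(0,1)$, and (\ref{lim}) implies convergence of the $(1-\alpha)$-quantiles to the quantile $Q(\tau_0)$ of $L_{\tau_0}$. Now $c_T(\alpha)$ is the supremum over $K$ of the $(1-\alpha)$-quantiles of $W_T(\theta)$. Since each $\tau_0$ is reached along the full sequence,
\[
\liminf T^{-\beta}c_T(\alpha)\ge\sup_{\mathcal L}Q>0.
\]
Conversely, choose a subsequence and points $\theta_T$ whose rescaled quantiles tend to $\limsup T^{-\beta}c_T(\alpha)$. Along a further subsequence $\tau(\theta_T,T^{-1/2})$ converges to some $\tau_0$, so this upper limit equals $Q(\tau_0)<\infty$. Thus (a) holds with $C(\alpha)=\max_{\mathcal L}Q$.

(c) Put $g_0=y(y^d+z^l)$, and note that $l>2k$. As the exponents are even, $g_1=0$ if and only if $x=0$, and $g_0=0$ if and only if $y=0$. At $(0,0,\zeta)$ with $\zeta\ne0$ the Jacobian has full rank. At the origin the leading terms are $x^{d+1}$ and $y^{d+1}$, so FRALD-T holds. There the limit of $W_T$ is $(d+1)^{-2}$ times the quadratic form of $(Y_1,Y_2)$ in its inverse covariance matrix. This gives the pointwise statements.

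For the rate, evaluate polynomials at $(0,0,\zeta)'+\eps Z$, and let $\asymp$ and $O(\cdot)$ be uniform in $|\zeta|\le1$ and $0<\eps\le1$. For polynomials of bounded degree in three variables, $\|\varphi\psi\|\asymp\|\varphi\|\|\psi\|$, by compactness. Put $a_1=\eps^d+|\zeta|^k$ and $a_0=\eps^d+|\zeta|^l$. Then
\[
\|g_i\|\asymp\eps a_i,\qquad\|\nabla g_1\|\asymp\|\partial_xg_1\|\asymp a_1,\qquad\|\nabla g_0\|\asymp\|\partial_yg_0\|\asymp a_0.
\]
The vector $\omega(G)$ consists of the minors of $(\nabla g_1,\nabla g_0)$, one of which is $\partial_xg_1\,\partial_yg_0$. So $\|\omega(G)\|\asymp a_0a_1$. Also
\[
\Pi(G)g=(g_1\nabla g_0-g_0\nabla g_1)+g_1^2\nabla g_1,
\]
where the first term has norm $O(\eps a_0a_1)$ and the second has norm $\asymp\eps^2a_1^3$. Since $\rho^{1/2}=\|\Pi(G)g\|/(\eps\|\omega(G)\|)$,
\[
1+\rho^{1/2}\asymp1+\frac{\eps a_1^2}{a_0}\asymp1+\frac{\eps|\zeta|^{2k}}{\eps^d+|\zeta|^l}.
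\]
The last fraction is at most $\eps\,a_0^{2k/l-1}\le\eps^{1-d+2dk/l}$, and it equals half of this bound at $\zeta=\eps^{d/l}$. Hence $\beta=d-1-2dk/l$.

Given a rational $\beta>0$, choose an even $d>\beta+1$, and then even $k>d$ and $l$ with $k/l=(d-1-\beta)/(2d)$. $\blacksquare$

\hd{Proof of Theorem 3.}

Both parts rest on one observation. Let $\bar f$ be a polynomial map with linearly independent components and $\bar f(0)=0$, and let $\bar\Pi$ be a non-zero polynomial matrix with $q$ columns. Then
\begin{equation}\label{exc}
\big\{h:\ \bar\Pi(y)[\bar f(y)-\bar f(h)]=0\text{ for all }y\big\}
\end{equation}
is a proper algebraic subset of $\R^p$. It is clearly algebraic. If it were all of $\R^p$, subtracting the identity for $h=0$ would give $\bar\Pi(y)\bar f(h)=0$ for all $y$ and $h$. The values of $\bar f$ span $\R^q$, so $\bar\Pi$ would vanish.

(a) Let $\eps=T^{-1/2}$ and
\[
f_\eps=\operatorname{diag}(\eps^{-s_l-1})\,Sf_{\bar\theta,\eps}=\bar g+O(\eps).
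\]
This is a polynomial in $(\eps,y)$, with Jacobian $F_\eps(y)=\Delta_TSG(\bar\theta+\eps y)$. So there are integers $i,j$ and non-zero polynomials $\bar\Pi,\bar\omega$ with
\[
\Pi(F_\eps)=\eps^i(\bar\Pi+O(\eps)),\qquad\omega(F_\eps)=\eps^j(\bar\omega+O(\eps)).
\]
Put $\bar\beta=j-i$ and $X_T=\sqrt T(\hat\theta_T-\bar\theta)$, so that $X_T\to_dX\sim N(h,V)$. We have $\bar\Sigma_T=F_\eps\hat V_TF_\eps'$ at $X_T$. By (\ref{cb}) and (\ref{cmt}),
\[
T^{-\bar\beta}\tr\bar\Sigma_T^{-1}\to_d|\bar\Pi(X)|_V^2/|\bar\omega(X)|_V^2\in(0,\infty),
\]
which gives the order of the smallest eigenvalue. Moreover $\bar\Sigma_T\to_d\bar G(X)V\bar G(X)'$. This limit is almost surely nonsingular under FRALD-T and is singular otherwise. So $\bar\beta=0$ in the first case and $\bar\beta\ge1$ in the second.

The statistic $W_T(\theta_T)$ is the quadratic form of $f_\eps(X_T)-f_\eps(h)$ in $\bar\Sigma_T^{-1}$. Hence
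\[
T^{-\bar\beta}W_T(\theta_T)\to_d\frac{|\bar\Pi(X)[\bar g(X)-\bar g(h)]|_V^2}{|\bar\omega(X)|_V^2}.
\]
The limit is almost surely positive unless $h$ lies in the set (\ref{exc}) with $\bar f=\bar g$. This also shows that $\bar\beta$ does not depend on the choice of $S$.

(b) Constants now depend on $g$ and $K$. Replace $f_{\theta,\eps}$ by $\tilde f=[E(FF')]^{-1/2}f_{\theta,\eps}$, which leaves $\rho$, $\delta$ and $\nu$ unchanged. Since $\tilde f(0)=0$ and $E\tilde F\tilde F'=I_q$, these maps form a bounded family. With $\Pi=\Pi(\tilde F)$ and $\omega=\omega(\tilde F)$,
\[
\delta=\|\omega\|^2,\qquad\nu=\|\Pi\|^2/\|\omega\|^2,\qquad\rho=\|\Pi\tilde f\|^2/\|\omega\|^2.
\]
Boundedness gives $\rho\le C\nu\le C'/\delta$, so uniform FRALD-T implies $\beta=0$. The arithmetic--geometric mean inequality gives $|\Pi|^2\ge q|\omega|^{2(q-1)/q}$, and then (\ref{cw}) gives $\nu\ge c\,\delta^{-1/q}$. So $\nu$ is bounded if and only if uniform FRALD-T holds. By Theorem 2(a), it remains to show that $\max_K\rho\ge c\max_K\nu$ for all $\eps\in(0,1]$, when $K$ is convex with non-empty interior.

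Suppose not. Then $\max_K\rho(f_{\theta,\eps_n})/\nu(\theta_n,\eps_n)\to0$ for some $\theta_n\in K$ and $\eps_n\in(0,1]$. Along a subsequence,
\[
\theta_n\to\bar\theta,\qquad\tilde f_n\to\bar f,\qquad\Pi_n/\|\Pi_n\|\to\bar\Pi,\qquad\omega_n/\|\omega_n\|\to\bar\omega.
\]
The components of $\bar f$ are independent because $E\bar F\bar F'=I_q$. Choose $\theta^*\in K$ such that $h=\theta^*-\bar\theta$ lies outside (\ref{exc}), and put $h_n=\theta^*-\theta_n$. By convexity $\theta_n+\eps_nh_n\in K$. Since $f_{\theta+\eps h,\eps}(y)=f_{\theta,\eps}(h+y)-f_{\theta,\eps}(h)$,
\[
\frac{\rho(f_{\theta_n+\eps_nh_n,\,\eps_n})}{\nu(\theta_n,\eps_n)}\to\frac{\|\bar\Pi(h+\cdot)[\bar f(h+\cdot)-\bar f(h)]\|^2}{\|\bar\omega(h+\cdot)\|^2}>0,
\]
a contradiction. $\blacksquare$

\hd{Proof of Proposition 4.}

Suppose that $\delta(\theta_n,\eps_n)\to0$ with $\theta_n\in K$. As $\delta$ is continuous and positive on $K\times(0,1]$, we have $\eps_n\to0$. Let $G_n(y)=G(\theta_n+\eps_ny)$ and $S_n=[E(G_nG_n')]^{-1/2}$. Along a subsequence $\theta_n\to\bar\theta$ and $S_nG_n\to\Gamma$, where $E\Gamma\Gamma'=I_q$ and $\Gamma(y)$ has rank below $q$ for every $y$. The matrices $S_n^{-1}$ converge to some $R$, so $G(\bar\theta)=R\,\Gamma(y)$ for all $y$.

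Let $y_0$ be a point where $\Gamma$ has its largest rank. Take non-zero $\mu$ and $v$ with $\mu'\Gamma(y_0)=0$ and $\Gamma(y_0)v=0$. Then $G(\bar\theta)v=0$. Write $S_n\mu=t_n\lambda_n$ with $t_n>0$ and $|\lambda_n|=1$, and pass to a subsequence with $\lambda_n\to\lambda$. Then
\[
t_n\lambda_n'G(\theta_n+\eps_ny)\to\mu'\Gamma(y).
\]
The limit is non-zero and vanishes at $y_0$, so it is not constant. On the left, the part of degree $j$ in $y$ is $O(t_n\eps_n^j)$. Hence $\liminf t_n\eps_n>0$, so $t_n\to\infty$ and $\lambda'G(\bar\theta)=0$.

By (\ref{second}), $H=\nabla^2(\lambda'g)(\bar\theta)$ satisfies $Hv\ne0$. Convergence of the linear parts now forces $t_n\eps_n\to c\in(0,\infty)$. The parts of higher degree vanish in the limit, and so $\mu'\Gamma(y)=c\,(y-y_0)'H$.

Since $\Gamma$ has constant rank near $y_0$, there are vectors $v(y)\to v$ as $y\to y_0$ with $\Gamma(y)v(y)=0$. Thus $(y-y_0)'Hv(y)=0$. Taking $y=y_0+sHv$, dividing by $s$ and letting $s\to0$ gives $Hv=0$, a contradiction.

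For the last assertion we use the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2). It shows that, for almost every $L$, the map $\theta\mapsto G(\theta)+L$ is transversal to each manifold of matrices of a given rank. If $\lambda$ and $v$ are non-zero left and right null vectors of $G(\theta)+L$, then $\lambda v'$ is normal to that manifold at $G(\theta)+L$. By transversality it is not orthogonal to every directional derivative of $G$ at $\theta$. That is, $y'\nabla^2(\lambda'g)(\theta)v\ne0$ for some $y$, which is (\ref{second}). $\blacksquare$

\end{document}
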